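\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\RE{\textsc{Random Edge}}
\newcommand\RH{\textsc{Random Hand}}
\newcommand\GD{\textsc{Greatest Decrease}}
\newcommand\E{\mathbb{E}}
\newcommand\edge[2]{(#1\,|\,#2)}
\newcommand\Ldet{\Lambda^{\mathrm{det}}}

\title{Optimal Local Pivot Rules\\ for Three-Dimensional Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pivot rule has look-ahead $r$ if it uses only the constraints that it can reach within $r$ improving pivots from the vertices it has visited. On $3$-dimensional linear programs with $n$ constraints, the best randomized rule with look-ahead $r$ takes
\[
  \Big(1+\frac{1}{2r+4}\Big)\cdot n+o(n)
\]
expected steps in the worst case. In particular, the optimal coefficient without look-ahead is $\frac54$, so \RE\ is not optimal. For deterministic rules the optimal coefficient is $2$ without look-ahead and $\frac32$ with look-ahead~$1$.
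\end{abstract}

\section{Introduction}

Which pivot rule for the simplex algorithm is best in the worst case? Kaibel, Mechtel, Sharir and Ziegler~\cite{KMSZ03,KMSZ05} showed that this is a delicate question even for linear programs in three variables. They measured a rule by its \emph{linearity coefficient}, the upper limit of $f(n)/n$, where $f(n)$ is the largest expected number of steps of the rule on a $3$-polytope with $n$ facets. They proved that the coefficient of \RE\ lies between $1.3473$ and $1.4943$, and that the coefficient of \GD\ is~$\frac32$. For the largest coefficient, least index, steepest decrease, shadow vertex, least entered and random facet rules they obtained~$2$, the worst possible value. On the other hand, Klee~\cite{Klee} had shown that from every vertex some decreasing path reaches the optimum in at most $n-3$ steps. As pointed out in~\cite{KMSZ05}, no pivot rule was known to match this bound.

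Later work on \RE\ has concentrated on higher dimensions; see Gillmann~\cite{Gillmann}, G\"artner and Kaibel~\cite{GK}, Friedmann, Hansen and Zwick~\cite{FHZ}, and Milatz~\cite{Milatz}. In unbounded dimension there are also lower bounds for whole families of rules (Black~\cite{Black}; Disser, Loho, Maat and Mosis~\cite{DLMM}). In dimension three we know of no published rule of the usual local kind that beats \RE, and of no lower bound above~$1$ for all such rules.

Here we optimize over the rule. As in~\cite{KMSZ03}, the linear program is $\min\{x_3:x\in P\}$ for a simple $3$-polytope $P$ with $n$ facets, whose $2n-4$ vertices have distinct heights~$x_3$. The starting vertex is arbitrary. Some restriction on the rules is needed, since otherwise a rule could compute the whole polytope and follow Klee's path. We restrict only their information.

A rule has \emph{look-ahead $r$} if its choices depend only on $n$, on its own random bits and history, and on the inequalities (with their indices) that are tight at the vertices reachable from a visited vertex along at most $r$ decreasing edges. Its memory and computing time are unlimited. \GD\ has look-ahead~$1$. All the other rules named above have look-ahead~$0$, provided that ties and auxiliary objectives are chosen from this information.

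Let $\Lambda_r$ be the infimum of the linearity coefficients of all randomized rules with look-ahead~$r$, and let $\Ldet_r$ be the infimum for deterministic rules. In Section~\ref{sec:low} we prove lower bounds for all rules (Theorems~\ref{thm:low} and~\ref{thm:det}). In Section~\ref{sec:high} we introduce a new rule, \RH, that matches the randomized bound (Theorem~\ref{thm:up}). Together these give
\[
  \Lambda_r\ =\ 1+\frac{1}{2r+4}\qquad\text{for every } r\ge0 .
\]
With the bound of~\cite{KMSZ05} for \GD, we also get
\[
  \Ldet_0=2,\qquad \Ldet_1=\frac32 .
\]
Thus a rule without any look-ahead achieves $\frac54$, well below the coefficient of \RE. Klee's bound can be approached by rules with bounded look-ahead, but it cannot be attained by them. Finally, the value $2$ found in~\cite{KMSZ05} for several deterministic rules is shared by \emph{every} deterministic rule without look-ahead, and \GD\ is optimal in its class.

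\paragraph{Notation.}
Apart from the highest vertex $v_{\max}$ and the lowest vertex $v_{\min}$, there are $n-3$ vertices with one lower neighbor (\emph{$1$-vertices}) and $n-3$ with two (\emph{$2$-vertices}). Following~\cite{KMSZ03}, we write $N_1(v)$ and $N_2(v)$ for the numbers of $1$-vertices and $2$-vertices that are not higher than~$v$.

We look at $P$ from outside, with the $x_3$-axis pointing up, and write $\edge AB$ for the edge with facet $A$ on its left and facet $B$ on its right. Two facets share at most one edge. At a $2$-vertex an edge $\edge AB$ splits into $\edge AC$ and $\edge CB$, and the vertex is the top of~$C$. A path \emph{turns left} there if it takes $\edge AC$. At a $1$-vertex two edges $\edge AC$ and $\edge CB$ merge into $\edge AB$, and the vertex is the bottom of~$C$. All paths are decreasing.

A \emph{level} is a horizontal plane that meets $P$ but contains no vertex. Its \emph{section} is a polygon, whose \emph{corners} and \emph{sides} correspond to edges and facets of~$P$.

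\section{Lower Bounds}\label{sec:low}

The examples in~\cite{KMSZ03} are specified as directed graphs, which the theorem of Mihalisin and Klee~\cite{MK} turns into linear programs. This would not suffice here. Our rules see actual inequalities, and we must make sure that these reveal nothing about the rest of the polytope. We therefore add the inequalities one after another, from top to bottom.

\subsection{Randomized Rules}

We construct polytopes $P_\sigma$, for $\sigma\in\{+1,-1\}^k$, in which every path has to pass through $k$ \emph{ladders}. For $r=0$ a ladder is a single cut vertex of a backbone, as in the constructions of~\cite{KMSZ03}. We then average over~$\sigma$, following Yao~\cite{Yao}.

\paragraph{Constructing a ladder.}
Let $Q$ be the polytope built from $\sigma_1,\dots,\sigma_{i-1}$, with a distinguished edge $e=A\cap B$. For $i=1$ we take a tetrahedron and the edge that joins its two lowest vertices. Choose a point $s$ in the relative interior of~$e$. We use affine coordinates $(\alpha,\beta,z)$, where $\alpha$ and $\beta$ are the slacks of $A$ and $B$, and $z$ is the height above~$s$. We scale them so that $Q$ agrees with $\{\alpha,\beta\ge0\}$ in the box $|\alpha|,|\beta|,|z|\le(r+2)^2$.

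First impose
\begin{equation}\label{eq:ladder}
  \alpha+\beta\ \ge\ \varphi(z):=\sum_{l=0}^{r}\max\{0,-z-l\}.
\end{equation}
This amounts to $r+1$ new linear inequalities, which do not depend on~$\sigma_i$. Then choose $\Theta$ larger than $r+1$ and larger than $\max_Q|\alpha-\beta|$, and impose
\begin{equation}\label{eq:exit}
  \sigma_i(\alpha-\beta)+\Theta\,(z+r+1)\ \ge\ 0 .
\end{equation}
On $Q$, inequality~\eqref{eq:exit} is strict for $z\ge-r$ and violated for $z\le-r-2$. Call its facet~$X$. No point of $Q$ above $s$ is cut off. Hence all earlier ladders and facets survive, and we have added exactly $r+2$ facets.

The point $s$ has become a $2$-vertex. From it descend the two rails $\{\alpha=0,\ \beta=\varphi(z)\}$ and $\{\beta=0,\ \alpha=\varphi(z)\}$. They have vertices $a_l$ and $b_l$ at $z=-l$ for $1\le l\le r$, and they end at vertices $a_{r+1}$ and $b_{r+1}$ of~$X$. Each $a_l$ is joined to $b_l$ by an edge, which we call a rung. For $\sigma_i=+1$ the picture is
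\[
\begin{array}{ccccccccccl}
   &\nearrow&a_1&\to&\cdots&\to&a_r&\to&a_{r+1}&\leftarrow&A\cap X\\
  s&        & | &   &      &   & | &   &\downarrow& & \\
   &\searrow&b_1&\to&\cdots&\to&b_r&\to&b_{r+1}&\to&B\cap X
\end{array}
\]
To verify the last three arrows, note that $z+r+1=\beta/\Theta$ on $A\cap X$ and $z+r+1=-\alpha/\Theta$ on $B\cap X$. Since $\Theta>r+1$, condition~\eqref{eq:ladder} forces $\beta$, respectively $\alpha$, to increase as we leave the ladder along these edges. For $\sigma_i=-1$ the two rails exchange their roles. The unique edge that leaves the ladder downwards is the next distinguished edge.

In the whole family there are finitely many inequalities, each attached to an initial segment of~$\sigma$. We perturb each of them once, slightly and generically. This makes every $P_\sigma$ simple, with distinct heights. The ladders are preserved, since their vertices are simple. The rungs that were horizontal acquire directions, which will not matter.

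\paragraph{Counting the steps.}
Start at the top of the first ladder. A path needs at least $r+2$ steps to traverse a ladder and the edge leaving it. If its first step goes to the rail without the exit, it must also use a rung, and so needs at least $r+3$ steps.

When a rule with look-ahead $r$ makes this first step in ladder~$i$, it has seen no vertex of $X$ and no later ladder. All that it has seen is therefore independent of $\sigma_i,\dots,\sigma_k$. For uniformly random $\sigma$ it takes the wrong rail with probability~$\frac12$. If the rule is deterministic, we can choose $\sigma_1,\sigma_2,\dots$ in turn so that it always does. This proves the following.

\begin{theorem}\label{thm:low}
Let $r\ge0$, $k\ge1$ and $n=k(r+2)+4$. Every rule with look-ahead $r$ needs at least $n-4+\frac k2$ expected steps on some linear program with $n$ constraints, and at least $n-4+k$ steps if it is deterministic. Hence
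\[
  \Lambda_r\ \ge\ 1+\frac1{2r+4},\qquad \Ldet_r\ \ge\ 1+\frac1{r+2}.
\]
\end{theorem}

\subsection{Deterministic Rules}

Against a deterministic rule we can build the polytope while the rule runs, as Schurr and Szab\'o~\cite{SS} do for orientations of cubes. For $r=0$ the aim is to make the rule visit both the top and the bottom of almost every facet.

\paragraph{Sweeps.}
Let $S$ be the section of the current polytope at a level $x_3=t$. Let $g$ be an affine function of $(x_1,x_2)$ that is positive on $S$ and has distinct values at its corners. To \emph{sweep by $g$} is to add the inequality
\[
  g(x_1,x_2)+\Theta\,(x_3-t)\ \ge\ 0
\]
with $\Theta$ large. This changes nothing above level~$t$, and closes the polytope just below that level by an almost horizontal facet~$F$. There is one vertex of $F$ for each corner of~$S$, and these vertices descend in the order of increasing~$g$. A path that comes down to $F$ at the first corner may go either way around~$F$. From any other corner it has to move in the direction of increasing~$g$.

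To \emph{stop at $y$} is to make the next sweep at level $t-y/\Theta$. Then exactly the vertices of $F$ whose corners satisfy $g<y$ survive. As $\Theta\to\infty$, the new section tends to $S\cap\{g\ge y\}$. In each sweep at most two values of $y$ will be in question, and we take $\Theta$ large enough for both. We may therefore decide where to stop \emph{after} the rule has seen~$F$.

\paragraph{The invariant.}
We start the rule at the second lowest vertex of a tetrahedron, and choose a level below that vertex. Let $w$ always denote the corner of the edge along which the rule is about to descend. Initially this edge is $\edge A{B_0}$, say. Later on, a run of new sides, called the \emph{pile}, may lie between $A$ and~$w$. Let $W$ consist of the corners from the right end of $A$ to~$w$, and let $w'$ be the right neighbor of~$w$. We maintain affine functions $g$ and $h$ such that
\begin{itemize}
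\item[(G)] $g$ has its unique minimum at $w$, and is smaller on $W$ than at all other corners;
\item[(H)] $h$ has its unique minimum at $w'$, and is smaller on $W\cup\{w'\}$ than at all other corners.
\end{itemize}
Such functions exist whenever the pile is empty, since then $W=\{w\}$. Positivity and distinct values are arranged by adding constants and perturbing slightly.

\paragraph{Look-ahead $0$.}
We sweep by $g$. The rule arrives at the top of the new facet and has two options.

If it \emph{turns right}, we stop at a value just above $g(w)$. The corner $w$ is replaced by two nearby corners, and the side between them joins the pile. Condition (H) persists. The function $g$ is now minimal on the new side, and a small tilt restores~(G).

If it \emph{turns left}, it has to pass the remaining corners of~$W$, and thereby visits the bottoms of all facets of the pile. We stop just after the last corner of~$W$. The pile is now empty, and the new side is the first one to the right of~$w$. All sides that were to the right of $w$ survive.

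After $n-6$ such rounds we make two \emph{closing sweeps}. First we sweep by~$h$, and stop just after the last corner of~$W$. This carries the rule through the bottom of the facet to the right of~$w$, and through the bottoms of the pile. Any facets of the earlier rounds that still appear in the section now lie between $w$ and~$B_0$. The second sweep uses a function that increases from left to right in the directions of the original sides $A$ and $B_0$, and hence along all sides between them. It carries the rule through the bottoms of these remaining facets.

The final polytope has $n$ facets, which we index in order of creation. No sweep has altered a vertex that the rule had seen, so on the final polytope it runs as described. It visits the tops and bottoms of $n-6$ facets, and makes at least $2n-12$ steps.

\paragraph{Look-ahead $1$.}
Now a round normally creates two facets. We sweep by $g$, creating a facet $C$ with top~$s$. When the rule moves to~$s$, we stop as after a right turn, and sweep by the tilted~$g$, creating a facet~$D$. The lower neighbors of $s$ are then the bottom $a$ of~$C$, on the left, and the top $b$ of~$D$, on the right. There is also an edge from $b$ to~$a$.

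If the rule moves to $a$, it is carried through the bottoms of the pile, and we stop as after a left turn.

If it moves to $b$, we stop just below~$a$. Then $D$ has replaced $C$ on the pile. Let $w$ be the corner of the right edge of~$b$. Of the two new corners, one is close to an old corner of~$W$ and the other lies on the side that ends at~$w'$. So (H) persists, and a tilt restores~(G). The next round begins with a sweep by~$g$, which creates a facet $C'$ whose top the rule sees from~$b$. Here the rule has one further option, namely to move from $b$ to~$a$. In that case it meets $C'$ at the bottom of $D$ and is carried through the pile. We then stop as after a left turn, and the round ends with the single facet~$C'$.

In all cases, every vertex that the rule has seen lies above the level of the next sweep. When $n-7$ or $n-6$ facets have been created, we make the two closing sweeps. If necessary, we add one facet by cutting off~$v_{\max}$.

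A round with two facets accounts for three visited vertices: $s$, its successor on the path, and the bottom of~$D$. A round with one facet accounts for two: the vertex $a$ of the preceding round, and the bottom of~$C'$. The only exception arises if the closing sweeps begin at a vertex $b$ and the rule moves on to~$a$. It then misses one bottom, but visits $a$ instead. We have thus obtained the following bounds.

\begin{theorem}\label{thm:det}
For every $n\ge8$, every deterministic rule with look-ahead $0$ needs at least $2n-12$ steps on some linear program with $n$ constraints. Every deterministic rule with look-ahead $1$ needs at least $\frac32(n-7)$ steps on some such program.
\end{theorem}

No path has more than $2n-5$ steps, and \GD\ has coefficient $\frac32$ by~\cite{KMSZ05}. Hence $\Ldet_0=2$ and $\Ldet_1=\frac32$.

\section{Upper Bounds}\label{sec:high}

Throughout this section we put $c=1+\frac1{2r+4}$.

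\begin{theorem}\label{thm:up}
For $0\le r\le n^{1/5}$, the rule \RH\ with look-ahead $r$ takes at most
\[
  c\cdot n+O(n^{4/5}\log n)
\]
expected steps on every $3$-dimensional linear program with $n$ constraints. The implied constant is absolute.
\end{theorem}

The starting point is to compare the path that always turns left with the path that always turns right. (Such ``right-hand rules'' are familiar from routing in plane graphs; see Bose and Morin~\cite{BM}.) If the two paths part and meet again, their total length can be charged to the bottoms of the facets that they enclose and of the facets that end on their outer sides.

There are two obstacles. The paths may enclose many facets whose bottoms are still far away; occasional random turns in the other direction will prevent this. The paths may also meet on the far side of the polytope. If this happens often, the rule will get the chance to join either of two disjoint paths to the optimum, whose average length is at most about~$n$.

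\subsection{The Rule}

We may assume that $n$ is large, and we set
\[
  M=\lceil n^{1/5}\rceil,\qquad H=\lceil 4M\ln n\rceil,\qquad \lambda=MH,\qquad q=1-\frac1\lambda .
\]

\paragraph{Shadow paths.}
The lexicographically largest points of the horizontal sections of $P$ form a path $\Gamma^+$ from $v_{\max}$ to $v_{\min}$, and the smallest ones form a path~$\Gamma^-$. These are the two boundary chains of a shadow of~$P$, as in the rule of Gass and Saaty~\cite{GS}. They have only their endpoints in common. The three inequalities that are tight at a vertex determine whether it lies on $\Gamma^+$ or $\Gamma^-$, and how that path continues.

\paragraph{Shortcuts.}
These occur only for $r\ge1$. Let $s$ be a $2$-vertex with incoming edge $\edge AB$. Suppose that the following two conditions hold.
\begin{itemize}
\item[(S1)] Descending from $s$ along the boundary of~$A$, we reach the bottom $a$ of $A$ within $r$ steps, and $a$ is a $1$-vertex. Let $X$ be the left facet of its outgoing edge.
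\item[(S2)] Descending from $s$ along the boundary of~$B$, we reach within $r$ steps a vertex $b$ that is lower than $a$ and has an outgoing edge $\edge XB$.
\end{itemize}
The path from $s$ that always turns left runs along $A$ to~$a$, and then along~$X$. It therefore passes through~$b$. Let $\pi$ be its part from $s$ to~$b$, and let $\pi'$ be the path in~(S2).

\begin{lemma}\label{lem:funnel}
Every path to $v_{\min}$ that meets $\pi$ passes through~$b$. Every facet with its top on $\pi$ has its bottom not lower than~$b$. The vertex $a$ is the only interior vertex of $\pi$ at which the left facet of $\pi$ changes.
\end{lemma}

\begin{proof}
Neither $X$ nor $B$ has its top at~$b$, so $b$ is a $1$-vertex. The paths $\pi$ and $\pi'$ meet only at their ends, since $A\cap B$ is the edge into $s$ and $X\cap B$ is the edge out of~$b$. The part of the section from $\pi$ rightwards to $\pi'$ appears at $s$ and shrinks to a point at~$b$. As $\pi$ always turns left and $\pi'$ always turns right, no downward edge leaves this region except at~$b$. Every facet with its top on $\pi$ lies in the region. The last assertion is clear from the description of~$\pi$.
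\end{proof}

If $\pi'$ has fewer edges than~$\pi$, we call $\pi'$ the \emph{left-handed shortcut} at~$s$. Since $\pi'$ has at most $r$ edges, all of this can be tested with look-ahead~$r$. Right-handed shortcuts are defined symmetrically.

\paragraph{Moves.}
A \emph{left-handed move} follows the left-handed shortcut at the current vertex, if there is one. Otherwise the move is \emph{ordinary} and consists of one step. At a $2$-vertex, an ordinary left-handed move turns left with probability $1-\frac1M$, and turns right with probability~$\frac1M$. The latter event is called a \emph{slip}. Right-handed moves are defined symmetrically.

\paragraph{The rule \RH.}
If the start is $v_{\max}$, first make an arbitrary step. Choose $J$ uniformly from $\{1,\dots,M\}$. Declare as the \emph{target} one of the two shadow paths that does not contain the current vertex. Then repeat the following \emph{phase}.
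\begin{enumerate}
\item Choose left or right by a fair coin. Independently, choose an integer $G\ge1$ with $\Pr[G>x]=q^x$ for $x=0,1,2,\dots$; thus $\E G=\lambda$.
\item Make moves of the chosen hand, until the phase has used at least $G$ steps or a move ends on the target.
\item If the last move ended on the target, call this a \emph{contact}. At the $J$-th contact, stop making phases and follow the target down to~$v_{\min}$. At an earlier contact, make the other shadow path the target.
\end{enumerate}
The rule also stops when it reaches $v_{\min}$, which counts as a contact. Note that no phase starts on its own target.

\subsection{Comparing the Two Hands}

Fix a phase, with starting vertex $v$ and target~$\Gamma$. Consider the left-handed and the right-handed walk from~$v$, both continued to $v_{\min}$ regardless of $G$ and~$\Gamma$. We couple them by independent uniform numbers $U_x\in[0,1]$, one for each $2$-vertex~$x$. In an ordinary move from~$x$, the left-handed walk slips if $U_x<\frac1M$, and the right-handed walk slips if $U_x>1-\frac1M$.

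The \emph{trace} of an ordinary move is its edge. The trace of a shortcut $\pi'$ is the longer path $\pi$ that it replaces. Joining the traces of the moves of the two walks, we get paths $L$ and~$R$. Except at slips, $L$ always turns left and $R$ always turns right. They never slip at the same vertex.

Fix a level $t$ below~$v$. Call a $2$-vertex above $t$ \emph{open} if the facet of which it is the top crosses level~$t$. We write
\begin{itemize}
\item $\ell_L$ and $\ell_R$ for the numbers of steps in the moves of the two walks that start above~$t$;
\item $D$ for the number of $1$-vertices above $t$ that are not higher than~$v$;
\item $S$ for the number of slips of the two walks above~$t$;
\item $Z$ for the number of ordinary moves of the two walks that start at open vertices.
\end{itemize}

\begin{lemma}\label{lem:pair}
If neither $L$ nor $R$ meets $\Gamma$ above level~$t$, then
\[
  \ell_L+\ell_R\ \le\ 2cD+3S+Z+2r+5 .
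\]
\end{lemma}

\begin{proof}
Cut each section open at its corner on~$\Gamma$. Its sides then form a list, ordered from left to right. As the level descends, sides are inserted and deleted, and the others keep their order. Each of $L$ and $R$ occupies a gap between two consecutive sides. Since the paths never slip together, $L$ is never to the right of~$R$.

Let $N$ be the number of vertices of $L$ above $t$ plus the number of vertices of $R$ above~$t$. A \emph{lens} consists of the parts of $L$ and $R$ from a vertex $s$ where they separate to their next common vertex~$b$. We bound the contributions to $N$ in three cases.

\paragraph{Case 1:} Common vertices outside the lenses.\\
Such a vertex contributes~$2$. It is either a $1$-vertex, or a $2$-vertex at which one of the paths slips.

\paragraph{Case 2:} A lens whose lower end $b$ is above~$t$.\\
Call a facet \emph{inner} if at some level it lies between the two paths of the lens. Let $j$ be the number of inner facets. Let $o$ be the number of $1$-vertices of the lens that are not bottoms of inner facets, and let $e$ be the number of slips on the lens. Every $2$-vertex of the lens at which no slip occurs is the top of an inner facet. Since $s$ and $b$ are counted twice, the lens contributes at most
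\begin{equation}\label{eq:lens}
  2j+o+e+2 .
\end{equation}
At least $j+o$ of the $1$-vertices have their heights between those of $s$ and~$b$, inclusively. These height ranges are disjoint for different lenses, and contain no vertex of Case~1.

\paragraph{Case 2.a:} $e\ge1$.\\
Then \eqref{eq:lens} is at most $2(j+o)+3e$.

\paragraph{Case 2.b:} $e=0$ and $o\ne1$.\\
If $o=0$, then neither the left facet of $L$ nor the right facet of $R$ changes along the lens. The edge into $s$ and the edge out of $b$ would lie in the same two facets, which is impossible. So $o\ge2$, and \eqref{eq:lens} is at most $2(j+o)$.

\paragraph{Case 2.c:} $e=0$, $o=1$ and $j\ge r+1$.\\
Then \eqref{eq:lens} equals $2(j+1)+1$, which is at most $2c(j+1)$.

\paragraph{Case 2.d:} $e=0$, $o=1$ and $j\le r$.\\
The lens contributes at most $2(j+1)+1$. Call it \emph{critical} if equality holds, that is, if it has exactly $2j+1$ edges. We assign a shortcut to each critical lens.

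By symmetry, suppose that the vertex $a$ counted by $o$ lies on~$L$. Let $\edge AB$ be the edge into~$s$. Then $L$ follows $A$ from $s$ to~$a$, and $R$ follows $B$ from $s$ to~$b$. Each of the two facets shares at most one edge with each inner facet, so both of these paths have at most $j\le r$ edges. Hence (S1) and (S2) hold at~$s$. Moreover, the left side of the lens has at least $j+1$ edges. So there is a left-handed shortcut at~$s$.

If a move of the left-handed walk starts at~$s$, it is this shortcut. Otherwise $s$ is interior to the trace of an earlier shortcut of that walk. By Lemma~\ref{lem:funnel}, $R$ also passes through the end of that trace, so the lens closes there at the latest. In either case, $a$ is interior to the trace of a shortcut that starts above~$t$, and the left facet of $L$ changes at~$a$. We assign this shortcut to the lens. By the last part of Lemma~\ref{lem:funnel}, no shortcut is assigned twice.

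\paragraph{Case 3:} A lens that crosses level~$t$.\\
There is at most one, and we count its vertices above $t$ as in Case~2. Each is a $1$-vertex, a slip, the top of an inner facet with bottom above~$t$, or an open vertex. Only $s$ is counted twice.

\medskip
Let $K_0$ be the number of shortcuts of the two walks that start above~$t$, and let $Z'$ be the number of open vertices on $L\cup R$. Adding up the three cases gives
\begin{equation}\label{eq:N}
  N\ \le\ 2cD+3S+Z'+K_0+1 .
\end{equation}

It remains to pass from the traces to the walks. For each walk, consider its last move that starts above~$t$. Let $N'$ be the total number of vertices above $t$ on the traces of these two moves, counted as in~$N$. Each of the two moves has at most $r+1$ steps. Every earlier shortcut saves at least one step compared with its trace. Hence
\[
  \ell_L+\ell_R\ \le\ (N-N')-(K_0-2)+2(r+1).
\]
By Lemma~\ref{lem:funnel}, the traces of the earlier shortcuts contain no open vertex. So $Z'\le Z+N'$, and the lemma follows from~\eqref{eq:N}.
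\end{proof}

\subsection{The Progress of a Phase}

We keep the phase fixed. If it ends at~$v'$, we call $\Delta=N_1(v)-N_1(v')$ its \emph{progress}. Put
\[
  c'=c+\frac6M,\qquad \kappa=\sum_{i\ge1}q^{c'i}=\frac1{1-q^{c'}}-1\ \ge\ \frac{\lambda}{c'}-1 .
\]

\begin{lemma}\label{lem:phase}
If $p$ is the probability that the phase ends with a contact, then
\[
  \E\Delta\ \ge\ \kappa\,\Big(1-\frac8M-Mp\Big).
\]
\end{lemma}

\begin{proof}
Let $u_1,u_2,\dots$ be the $1$-vertices that are not higher than~$v$, in decreasing order and followed by~$v_{\min}$. Let $t_i$ be a level just above~$u_{i+1}$. Since $v\notin\Gamma$, the highest vertex of $\Gamma$ on $L\cup R$ has at least two incoming edges. So it is $u_{K+1}$ for some random index $K\ge0$. For $1\le i\le K$, and also for $i=K$, Lemma~\ref{lem:pair} applies at level~$t_i$ with $D=i$. Let $\ell_L(i)$ and $\ell_R(i)$ be the corresponding step counts, and let $Y_i$ be their average.

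\paragraph{Few open vertices.}
Fix one of the two walks, a level $t_i$, and an edge $e$ that crosses this level. Suppose that the trace of the walk avoids $\Gamma$ above~$t_i$. After passing the top of a facet, it stays on the same side of that facet in the list. To arrive at~$e$, it must therefore make a prescribed turn at every open vertex that it visits. In an ordinary move, a prescribed turn has conditional probability at most $1-\frac1M$. So the probability that the trace arrives at $e$ without meeting~$\Gamma$, after at least $H$ ordinary moves from open vertices, is at most $(1-\frac1M)^H\le n^{-4}$. There are at most $n$ choices for~$e$.

\paragraph{Few slips.}
At most $i$ of the $2$-vertices that are above $t_i$ and not higher than $v$ fail to be open. Let $S'$ be the number of these with $U_x\notin[\frac1M,1-\frac1M]$. Then $S\le S'+Z$. Also $\E\exp(S')\le\exp(4i/M)$, so by Markov's inequality $S'\le4i/M+H$, except with probability at most $n^{-4}$.

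\medskip
We take a union bound over the at most $n$ levels. With probability at least $1-\frac1n$, all levels to which Lemma~\ref{lem:pair} applies have $Z\le2H$ and $S\le4i/M+3H$. Since $2r+5\le H$, that lemma then yields
\begin{equation}\label{eq:Y}
  Y_i\ \le\ c'i+6H\qquad\text{for $1\le i\le K$ and for $i=K$.}
\end{equation}

Now condition on the numbers~$U_x$, so that only the hand and $G$ are random. Let $1\le i\le K$. If the hand is left and $G\ge\ell_L(i)$, then all moves that start above $t_i$ are carried out, and the phase ends below~$u_i$. The same holds for the right hand. So $u_i$ is counted in $\Delta$ with probability at least
\[
  \tfrac12\big(q^{\ell_L(i)}+q^{\ell_R(i)}\big)\ \ge\ q^{Y_i}.
\]
Whenever \eqref{eq:Y} holds, we have
\[
  \sum_{i=1}^Kq^{Y_i}\ \ge\ q^{6H}\sum_{i=1}^Kq^{c'i}
  \ =\ \kappa\big(q^{6H}-q^{6H+c'K}\big)\ \ge\ \kappa\big(q^{6H}-q^{Y_K}\big).
\]
As $q^{6H}\ge1-\frac6M$, taking expectations gives
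\begin{equation}\label{eq:Delta}
  \E\Delta\ \ge\ \kappa\Big(1-\frac6M-\frac1n-\E\,q^{Y_K}\Big).
\end{equation}

Finally, suppose that $u_{K+1}$ lies on~$L$, say. The last left-handed move that starts above $t_K$ has $u_{K+1}$ on its trace, and hence ends on~$\Gamma$. For a shortcut this follows by applying Lemma~\ref{lem:funnel} to~$\Gamma$. This move is carried out with conditional probability at least $\frac12q^{\ell_L(K)}\ge\frac12q^{2Y_K}$. Thus $p\ge\frac12\E\,q^{2Y_K}$, and
\[
  \E\,q^{Y_K}\ \le\ \sqrt{2p}\ \le\ \frac1M+Mp .
\]
Inserting this into \eqref{eq:Delta} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

Imagine the phases continued down to $v_{\min}$ regardless of~$J$, and let $x_1,x_2,\dots$ be the vertices at which the contacts occur. After $v_{\min}$ is reached, put $x_i=v_{\min}$ for all further~$i$. This sequence is independent of~$J$. The rule makes phases until it arrives at~$x_J$, and then follows a shadow path. Put $\nu=\E\,N_1(x_J)$.

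\paragraph{The phases.}
Let $T$ be the number of phases that the rule makes. Their total progress is at most $n-N_1(x_J)$, and at most $M$ of them end with a contact. Lemma~\ref{lem:phase} holds for each phase conditionally on $J$ and on the past. Summing over the phases, we get
\[
  \Big(1-\frac8M\Big)\,\E\,T\ \le\ \frac{n-\nu}{\kappa}+M^2 .
\]
Given the past, a phase has at most $\lambda+r$ steps in expectation. Moreover $(\lambda+r)/\kappa\le c+O(1/M)$. So the expected number of steps in all phases is at most
\begin{equation}\label{eq:first}
  c\,(n-\nu)+O\big(n/M+\lambda M^2\big).
\end{equation}

\paragraph{The shadow path.}
Let $x\ne v_{\max}$ be a vertex. Each $2$-vertex not higher than $x$ is the top of a facet, whose bottom is a lower $1$-vertex or~$v_{\min}$. Only three facets contain $v_{\min}$, so $N_2(x)\le N_1(x)+3$. There are $N_1(x)+N_2(x)$ vertices below~$x$. Of these, only $v_{\min}$ lies on both shadow paths. So the numbers of vertices of $\Gamma^+$ and of $\Gamma^-$ below $x$ add up to at most $2N_1(x)+4$.

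Let $\gamma_i$ be the number of steps from $x_i$ to $v_{\min}$ along the shadow path of the $i$-th contact. Consecutive contacts use different shadow paths, and $x_{i+1}$ is not higher than~$x_i$. Therefore
\[
  \gamma_i+\gamma_{i+1}\ \le\ 2N_1(x_i)+4 .
\]
Summing over $1\le i<M$ and using $\gamma_1,\gamma_M\le2n$, we obtain
\begin{equation}\label{eq:second}
  \E\,\gamma_J\ =\ \frac1M\sum_{i=1}^M\E\,\gamma_i\ \le\ \nu+2+\frac{2n}M .
\end{equation}

Since $c\ge1$, the sum of \eqref{eq:first} and \eqref{eq:second} is at most $cn+O(n/M+\lambda M^2)$. By the choice of $M$ and~$\lambda$, the error term is $O(n^{4/5}\log n)$. \qed

\section{Discussion}

With look-ahead $\lfloor n^{1/5}\rfloor$, Theorem~\ref{thm:up} gives $n+o(n)$ expected steps, which matches Klee's bound asymptotically. To match it exactly, a rule needs look-ahead linear in~$n$. Indeed, Theorem~\ref{thm:low} with $k=3$ shows that for $n=3r+10$, every rule with look-ahead $r$ needs at least $n-\frac52$ expected steps on some linear program.

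The lower bounds hold for rules with unlimited memory. \RH\ itself stores only a few counters and its current shortcut, and it makes $O(r+1)$ ratio tests per step. Unlike the upper bound for \RE\ in~\cite{KMSZ03}, its analysis depends on planarity, through the left-to-right order of the sides of a section. The $3$-connectivity of the graph enters in Cases~2.b and~2.d, through the fact that two facets share at most one edge.

For $r=0$, the rule uses geometry only to tell left from right and to recognize the shadow paths. We do not know whether the shadow paths are needed. A natural candidate without them chooses its hand once and slips with a suitable constant probability. It would be interesting to decide whether this biased version of \RE\ also has coefficient~$\frac54$. We have not tried to optimize the error term in Theorem~\ref{thm:up}.

For deterministic rules with look-ahead $r\ge2$, we have not determined the optimal coefficient. Theorem~\ref{thm:low} shows that for every~$r$, its excess over $1$ is at least twice that of the best randomized rule.

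\end{document}
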